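# Causal Strategic Inference from a Bounded Number of Villages in Networked Markets with Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy-maker can usually study only a small part of the economy that a policy will affect. We ask how small that part can be in a networked market where each village deals with at most $k$ lenders, pays a bounded amount of interest, and treats lenders as substitutes. We prove that learning the post-intervention demands of $(k/\epsilon)^{O(\epsilon^{-2}\log(k+1))}$ villages, and the supplies of their lenders, is enough to predict a loan-weighted Lipschitz average of the equilibrium interest rates to expected additive error $\epsilon$. This holds on every network, however large, with no smoothness, contraction, or parametric assumption. The estimator comes from a minimax argument, and we do not bound its running time. Experiments that only assign treatment and watch the market are much weaker. Pilots of bounded size reach every accuracy on a family of networks if and only if the family is hyperfinite. We also bound the minimax error of pilots and of single randomized experiments on every network. The bounds match up to logarithms and powers of $k$, and for pilots an additive finite-population term.

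## 1 Introduction

In October 2010, the government of Andhra Pradesh brought microfinance in that state to a halt. The consequences did not stay there. Lenders with losses in Andhra Pradesh cut credit elsewhere, and wages and consumption fell in districts that the ordinance never mentioned [6]. Interventions travel through the network of lenders and borrowers, and so their effects are hard to predict from local evidence.

Irfan and Ortiz [14] proposed *causal strategic inference* as a response. They model microfinance institutions (MFIs) and villages as a networked market, learn the parameters of every village, change the market, and recompute its equilibrium. This leaves a basic question open. How much of an economy must be examined, and in what way, before the effect of an intervention is determined?

One might expect that nearly all of it must be. If villages borrow only from their cheapest lender and the network is well connected, then a single interest rate can prevail everywhere. Treating a whole neighborhood barely moves that rate, even at the center. Any argument in which the outside world fades with distance must therefore fail.

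We show that a bounded number of villages suffices nevertheless, provided that we learn their demands rather than just watch their behavior. Throughout, each village has at most $k$ lenders, pays at most one unit of interest, and treats lenders as substitutes (Assumption 3.1). An MFI may serve any number of villages. Errors are additive and measured per village.

- **Equilibrium is local.** Each MFI's equilibrium revenue can be predicted from the supplies and demands within distance $O(\epsilon^{-2}\log(k+1))$ of it, with total error at most $\epsilon$ per village (Theorem 4.3).
- **A bounded survey suffices on every network.** The number of villages it visits depends only on $k$ and $\epsilon$ (Theorem 4.4). This is our main result.
- **A bounded experiment does not.** For experiments, the attainable error is governed by how cheaply the network can be cut into small pieces (Theorems 5.3 and 5.4). On an expander, treating a small constant fraction of all villages, over any number of adaptive rounds, still leaves constant worst-case error.

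We first discuss the two kinds of evidence and then present the model, the estimation scheme, and the limits of experiments. We close with policy implications.

## 2 Causal Evidence in Strategic Settings

**Surveys and Experiments.** A *survey* learns how a village would borrow at hypothetical interest rates once the intervention is in place. In the model of [14], this means learning the village's two parameters. In the field, it idealizes the practice of quoting randomized rates to borrowers [18]. An *experiment* applies the intervention to some agents and records the equilibrium that results. It sees each village only at rates that the market itself produces.

**Review of Literature.** Wager and Xu [25] and Munro, Wager, and Xu [21] estimate equilibrium effects by adding small price perturbations to an experiment. They work in a smooth mean-field limit with a fixed number of goods and study marginal changes of policy. We allow arbitrarily many lenders, discontinuous demand, and a full rollout.

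Kakade et al. [15] bound prices in a linear networked market by solving subeconomies, but their bounds need not approach each other on a given network. Amini and Wu [2] prove local weak convergence of equilibria in sparse networks under contractive or monotone non-expansive regimes. Bounded-size sampling is known for particular problems. These include the size of a maximum matching [22], whose query complexity in bipartite graphs was recently determined [4, 8], and approximations to stable matching [12]. Balanced loads, which correspond to identical villages with perfect substitutes, are known to be local on sparse graphs [3]. These results rest on an objective function or an algorithm particular to the problem. To our knowledge, no such result was known for substitutes in general.

Cluster randomization goes back at least to [23] for networks. Viviano et al. [24] choose clusters by a penalized minimum cut much like the one in Section 5.2. Minimax bounds are known for spatially decaying interference [20] and for interference limited to neighbors [16]. We assume neither, and we derive the limits on interference from the market.

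Several ingredients are borrowed. Our substitutes condition is close to that of Berry, Gandhi, and Haile [5]. Comparing two solutions where one exceeds the other is a classical route to $\ell_1$ stability [9, 19]. Conditionally independent copies are used in [1] to decide whether a solution on a tree is determined by local data. We also use Burkholder's method [7], multilevel sampling [13], expander decompositions [17], and Le Cam's two-point method. The new ingredients are a concentration inequality for conditional ranks (Lemma 4.1) and its use to turn stability into locality.

## 3 A Model of Markets with Substitutes

There are $n$ MFIs and $m$ villages, joined by a bipartite network $G$ whose edges are called *branches*. Village $j$ deals with the set $B_j$ of MFIs, where $|B_j|\le k$. MFI $i$ operates in the set $V_i$ of villages, has a supply $T_i\ge0$, and charges a rate $r_i\ge0$. If village $j$ borrows $x_{j,i}$ from MFI $i$, its interest *payment* is $p_{j,i}=r_ix_{j,i}$.

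The *demand* $D_j$ of village $j$ is the set of pairs $(\mathbf r,\mathbf p)\in\mathbb R_+^{B_j}\times\mathbb R_+^{B_j}$ such that the village is willing to make the payments $\mathbf p$ at the rates $\mathbf r$. We make one assumption about it.

**Assumption 3.1.** *Every $(\mathbf r,\mathbf p)\in D_j$ has $\sum_ip_i\le1$, and any two pairs $(\mathbf r,\mathbf p),(\mathbf r',\mathbf p')\in D_j$ satisfy*

$$\sum_{i:\,r_i>r_i'}(p_i-p_i')\le0. \tag{S}$$

In words, a village does not pay more in total to the group of lenders whose rates have risen.

A *market* consists of a network, supplies, and demands. A *state* is a market together with rates and payments that are allowed by every $D_j$. In a state, define the *revenue*, the *receipts*, and the *imbalance* by

$$R_i=r_iT_i,\qquad P_i=\sum_{j\in V_i}p_{j,i},\qquad \Gamma=\sum_i|R_i-P_i|.$$

An *equilibrium* is a state with $\Gamma=0$. We consider interventions after which an equilibrium exists. The *outcome* is

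$$Y=\frac1m\sum_iT_i\,h(r_i),$$

where $h$ is a known 1-Lipschitz function with $h(0)=0$. For example, $h(r)=r$ gives the average interest paid. The choice $h(r)=\max(r-\bar r,0)$ gives the average interest paid in excess of a ceiling $\bar r\ge0$.

### 3.1 Special Cases

*Gross substitutes.* Suppose that payments are a function of the rates. Suppose also that raising one rate weakly raises the payments to other MFIs and weakly lowers the total payment. Then (S) holds. To pass from $\mathbf r'$ to $\mathbf r$, first raise the rates that rise and then lower the rest. Neither step increases the payment to the first group.

The next two properties connect Assumption 3.1 to the model of [14]. There, village $j$ has an endowment $d_j$, a rate of return $e_j\ge1$, and a diversification parameter $\lambda$.

**Property 3.1.** *Suppose that a village pays only its cheapest MFIs, and that its total payment does not increase when the cheapest rate strictly increases. Then (S) holds.*

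*Proof.* Let $A=\{i:r_i>r_i'\}$. We may assume that some $i\in A$ is paid under $\mathbf r$, so that $\min\mathbf r'\le r_i'<r_i=\min\mathbf r$. Every $l\notin A$ has $r_l'\ge r_l\ge r_i>r_i'$ and is therefore unpaid under $\mathbf r'$. So $A$ receives the whole payment under $\mathbf r'$, which is at least the whole payment under $\mathbf r$. □

With $\lambda=0$, a village whose cheapest rate is $r>e_j-1$ pays $rd_j/(1+r-e_j)$, which is nonincreasing in $r$. So this case is covered for arbitrary $d_j$ and $e_j$, in the range where payments are at most one unit.

**Property 3.2.** *Let $\lambda>0$ satisfy $\lambda(2+\ln\max_iT_i)\le1$, as in [14], and let all villages have the same return $e$. Then the best responses that exhaust the budget and have loans at most $\max_iT_i$ satisfy (S), with rates and payments measured at the net rates $\rho_i=1+r_i-e>0$.*

*Proof.* By [14, Lemma 4.1], $x_i=K\exp(-y_i)$, where $K=\exp(1/\lambda-1)$ and $y_i=\beta\rho_i$ for a multiplier $\beta$. The bound on $\lambda$ gives $y_i\ge1$. The net payment is $Ky_i\exp(-y_i)/\beta$, and $y\exp(-y)$ decreases for $y\ge1$.

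Let $A=\{i:\rho_i>\rho_i'\}$. If $\beta\ge\beta'$, then $p_i\le p_i'$ for every $i\in A$. If $\beta<\beta'$, then $p_i\ge p_i'$ for every $i\notin A$, and both totals equal $d_j$. □

We do not cover $\lambda>0$ with unequal returns.

### 3.2 Equilibrium Properties

For a set $X$ of villages, let $G-X$ be the network with those villages deleted. The size $|C|$ of a component $C$ is its number of villages, so an isolated MFI has size zero.

**Property 3.3.** *Let $U$ be a union of components of $G-X$. If two markets on $G$ have the same supplies and demands in $U$, then their equilibria satisfy*

$$\sum_{i\in U}|R_i-R_i'|\le\sum_{j\in X}\ \sum_{i\in U\cap B_j}(p_{j,i}+p_{j,i}').$$

*Proof.* Let $A=\{i\in U:r_i>r_i'\}$. Then

$$\sum_{i\in U}\max(R_i-R_i',0)=\sum_j\sum_{i\in A\cap B_j}(p_{j,i}-p_{j,i}').$$

A village in $U$ contributes at most zero, by (S). A village in $X$ contributes at most its payments to $U$, and the other villages have no branch in $U$. Exchange the two markets and add. □

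Taking $X=\emptyset$ shows that the equilibrium revenues, and hence $Y$, are unique.

## 4 Estimation Scheme

We first show that revenues can be predicted locally, and then turn this into a survey.

### 4.1 Predicting an Equilibrium Locally

The *view* of radius $t$ of an agent lists every agent within distance $t$ of it in $G$, with that agent's name, neighbors, and supply or demand. A view contains no equilibrium rates or payments.

The plan is as follows. Put a prior on states, and draw two states that agree on a view. Summing (S) over villages, as in Property 3.3, should show that they have nearly the same revenues. The obstacle is that a village and its lender have different views. Each new layer of a view may reveal further digits of a rate, so the comparison between the two states need never settle down. We show that these fluctuations cancel.

Let $r$ be a random variable on a finite probability space, and let $\mathcal F$ be a $\sigma$-field. Let $\omega'$ be a copy of the outcome $\omega$ that is conditionally independent of it given $\mathcal F$. Primes denote values at $\omega'$. The *conditional rank* of $r$ is

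$$U(r\mid\mathcal F)=\mathbb E[\operatorname{sgn}(r-r')\mid\omega].$$

Since $\omega$ and $\omega'$ are exchangeable, every random variable $a$ satisfies

$$\mathbb E[a\,U(r\mid\mathcal F)]=\mathbb E[(a-a')\mathbf 1\{r>r'\}]=\tfrac12\mathbb E[(a-a')\operatorname{sgn}(r-r')]. \tag{1}$$

**Lemma 4.1.** *(Conditional Ranks) Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_{2N-1}$, and let*

$$W=\sum_{t=0}^{N-1}\bigl(U(r\mid\mathcal F_{2t+1})-U(r\mid\mathcal F_{2t})\bigr).$$

*Then $\mathbb E\exp(\theta W)\le\exp(6\theta^2N)$ for $0\le\theta\le1/5$.*

The ranks are not adapted to the filtration, so this is not an instance of Azuma's inequality.

*Proof.* Only the order of the values of $r$ matters, so assume that they are $1,\dots,L$. Let $\zeta$ be $r$ plus an independent uniform variable on $(0,1)$. For $x\in[1,L+1]$, put

$$u_a(x)=2\Pr(\zeta\le x\mid\mathcal F_a)-1,$$

with $\mathcal F_{2N}=\mathcal F_{2N-1}$. Each $u_a$ is piecewise linear and rises from $-1$ to $1$. The conditional law of $\zeta$ given $\mathcal F_a$ is $\frac12du_a$. For fixed $x$, the sequence $u_a(x)$ is a martingale.

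We have $U(r\mid\mathcal F_a)=\mathbb E[u_a(\zeta)\mid\omega]$. Define

$$\Delta_t=u_{2t+1}-u_{2t},\qquad Q_t=\exp\Bigl(\theta\sum_{l<t}\Delta_l\Bigr),\qquad \mu_t=\mathbb E\,Q_t(\zeta).$$

The function $Q_t$ is $\mathcal F_{2t}$-measurable. By Jensen's inequality, it suffices to bound $\mu_N$.

*Step 1: the drift.* For $a\ge2t$, integration by parts gives

$$\mathbb E[Q_t(\zeta)u_a(\zeta)]=\tfrac12\mathbb E\int Q_tu_a\,du_a=\tfrac14\mathbb E\int(1-u_a^2)\,dQ_t.$$

Subtract the case $a=2t$ from the case $a=2t+1$ and use the martingale property. This gives

$$\mathbb E[Q_t(\zeta)\Delta_t(\zeta)]=-\tfrac14\mathbb E\int\Delta_t^2\,dQ_t.$$

Every $u_a$ is nondecreasing, so $-dQ_t\le\theta Q_t\sum_{l<t}du_{2l}$. Since $|\Delta_t|\le2$ and $\exp(y)\le1+y+y^2$ for $|y|\le1$, we obtain

$$\mu_{t+1}-\mu_t\le4\theta^2\mu_t+\frac{\theta^2}4\sum_{l<t}\mathbb E\int Q_t\Delta_t^2\,du_{2l}. \tag{2}$$

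*Step 2: a fixed $x$.* Fix $x$, and put $K_t=Q_t(2-u_{2t}^2)$ and $y=2-u_{2t+1}^2\in[1,2]$. Write $\mathbb E_t$ for expectation given $\mathcal F_{2t}$. Then

$$\mathbb E_t\,y=2-u_{2t}^2-\mathbb E_t\Delta_t^2,\qquad \mathbb E_t[\Delta_ty]=-\mathbb E_t[\Delta_t^2(u_{2t}+u_{2t+1})]\le2\,\mathbb E_t\Delta_t^2.$$

Also, $\mathbb E[2-u_{2t+2}^2\mid\mathcal F_{2t+1}]\le y$, and $Q_{t+1}$ is $\mathcal F_{2t+1}$-measurable. Hence

$$\mathbb E_tK_{t+1}\le Q_t\,\mathbb E_t[y+\theta\Delta_ty+2\theta^2\Delta_t^2]\le K_t-(1-2\theta-2\theta^2)\,Q_t\,\mathbb E_t\Delta_t^2.$$

The coefficient $1-2\theta-2\theta^2$ is at least $1/2$. Summing over $t\ge l$ gives

$$\mathbb E_l\sum_{t\ge l}Q_t\Delta_t^2\le2K_l\le4Q_l.$$

*Step 3: summing.* Integrate the last inequality against the $\mathcal F_{2l}$-measurable measure $du_{2l}$, and take expectations:

$$\sum_{t\ge l}\mathbb E\int Q_t\Delta_t^2\,du_{2l}\le8\mu_l.$$

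Summing (2) now gives $\mu_t\le1+6\theta^2\sum_{l<t}\mu_l$ for every $t\le N$. By induction, $\mu_N\le(1+6\theta^2)^N$. □

Fix $n$, $m$, $k$, and $N\ge1$. A *local rule* is a collection of functions $f_i$, where $f_i$ maps the view of radius $2N-1$ of MFI $i$ to a number in $[0,|V_i|]$. Put

$$\epsilon_N=10\sqrt{\ln(k+1)/N}.$$

**Lemma 4.2.** *(Known Prior) For every finitely supported distribution on states, possibly with different networks, some local rule satisfies*

$$\mathbb E\sum_i|f_i-P_i|\le\epsilon_Nm+4\,\mathbb E\,\Gamma.$$

*Proof.* Let $\theta=\sqrt{\ln(k+1)/(6N)}$. If $\theta>1/5$, then $\epsilon_N>1$ and $f=0$ works. So assume $\theta\le1/5$.

For $0\le t<N$, let $\mathcal V_t^j$ be generated by the view of radius $2t$ of village $j$. Let $\mathcal M_t^i$ be generated by the view of radius $2t+1$ of MFI $i$. Define

$$f_i=\frac1N\sum_t\mathbb E[P_i\mid\mathcal M_t^i],$$

and set $f_i=0$ on views of probability zero.

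*Village side.* Two copies that agree on $\mathcal V_t^j$ have the same $B_j$ and $D_j$. So (1) and (S) give

$$\mathbb E\sum_{i\in B_j}p_{j,i}\,U(r_i\mid\mathcal V_t^j)\le0. \tag{3}$$

*MFI side.* Two copies that agree on $\mathcal M_t^i$ have the same $T_i$, so $(R_i-R_i')\operatorname{sgn}(r_i-r_i')=|R_i-R_i'|$. Replacing revenues by receipts on both sides gives

$$(P_i-P_i')\operatorname{sgn}(r_i-r_i')\ge|P_i-P_i'|-2|R_i-P_i|-2|R_i'-P_i'|.$$

By (1) and Jensen's inequality,

$$\mathbb E[P_i\,U(r_i\mid\mathcal M_t^i)]\ge\tfrac12\mathbb E\bigl|P_i-\mathbb E[P_i\mid\mathcal M_t^i]\bigr|-2\,\mathbb E|R_i-P_i|. \tag{4}$$

*Combining the sides.* Let $W_{j,i}=\sum_t\bigl(U(r_i\mid\mathcal M_t^i)-U(r_i\mid\mathcal V_t^j)\bigr)$. Sum (4) over $i$, subtract the sum of (3) over $j$, and average over $t$:

$$\tfrac12\mathbb E\sum_i|f_i-P_i|\le2\,\mathbb E\,\Gamma+\frac1N\sum_j\mathbb E\sum_{i\in B_j}p_{j,i}W_{j,i}. \tag{5}$$

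The event $\{i\in B_j\}$ belongs to both $\mathcal V_0^j$ and $\mathcal M_0^i$. Conditioning on it therefore does not change the ranks. On this event the views are nested:

$$\mathcal V_0^j\subseteq\mathcal M_0^i\subseteq\mathcal V_1^j\subseteq\mathcal M_1^i\subseteq\cdots.$$

Lemma 4.1 thus gives $\mathbb E\sum_{i\in B_j}\exp(\theta W_{j,i})\le k\exp(6\theta^2N)$. The payments of village $j$ are nonnegative and sum to at most 1, so

$$\mathbb E\sum_{i\in B_j}p_{j,i}W_{j,i}\le\frac1\theta\,\mathbb E\ln\Bigl(1+\sum_{i\in B_j}\exp(\theta W_{j,i})\Bigr)\le\frac{\ln(k+1)}\theta+6\theta N=2\sqrt{6N\ln(k+1)}.$$

Substitute this into (5) and use $4\sqrt6<10$. □

We now remove the prior.

**Theorem 4.3.** *(Locality) For all $n,m,k,N$, there is a single local rule such that, in every state of every market satisfying Assumption 3.1,*

$$\sum_i|f_i-R_i|\le10\,m\sqrt{\frac{\ln(k+1)}N}+5\,\Gamma.$$

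*Proof.* The local rules form a product of compact intervals, one for each MFI and each view. This product is convex and compact. For each state $\omega$, the function

$$L_\omega(f)=\sum_i|f_i-P_i|-\epsilon_Nm-4\Gamma$$

is convex and continuous on it.

Take a finite set $\Omega$ of states. The set of vectors in $\mathbb R^\Omega$ that dominate $(L_\omega(f))_{\omega\in\Omega}$ for some $f$ is closed and convex. Suppose that it omitted the origin. A separating hyperplane would then give a distribution on $\Omega$ under which $\mathbb E\,L_\omega(f)>0$ for every $f$, contradicting Lemma 4.2.

So the closed sets $\{f:L_\omega(f)\le0\}$ have the finite intersection property, and by compactness they have a common point. Replacing $P_i$ by $R_i$ costs one more $\Gamma$. □

### 4.2 Sampling the Villages

A *visit* to village $j$ reveals $B_j$ and $D_j$, along with $T_i$ and $V_i$ for each $i\in B_j$. Before the first visit, the surveyor knows only $n$, $m$, $k$, and $h$.

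A view may contain many villages, because MFIs can be large. Algorithm 1 therefore splits large MFIs at random into small *desks*. It uses

$$N=\lceil900\ln(k+1)/\epsilon^2\rceil,\qquad q=\lceil225k/\epsilon^2\rceil.$$

---

**Algorithm 1** Outline of the Survey

1. When an MFI $i$ is first met, partition $V_i$ uniformly at random into groups $V_c$ of fixed sizes between $q$ and $2q$. If $|V_i|<2q$, use a single group. Regard each group as a separate MFI, the desk $c$, with supply $T_c=T_i|V_c|/|V_i|$.
2. **repeat** $\lceil9k^2/\epsilon^2\rceil$ times:
   - Draw a uniformly random village $j$. Visit all villages within distance $2N$ of $j$ in the split network.
   - For each desk $c$ of $j$, evaluate the rule $f_c$ of Theorem 4.3. Put $\hat y_c=T_c\,h(f_c/T_c)$, or $\hat y_c=0$ if $T_c=0$.
   - Record the sum of $\hat y_c/|V_c|$ over these desks.
3. Return the average $\hat Y$ of the recorded numbers.

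---

Desks take their names from the fixed set $[n]\times[m]$, and unused names are isolated MFIs with zero supply. One local rule therefore serves for every split.

**Theorem 4.4.** *(Bounded Surveys) Let $0<\epsilon\le1/2$. In every market that satisfies Assumption 3.1 and has an equilibrium, Algorithm 1 visits at most*

$$(k/\epsilon)^{O(\epsilon^{-2}\ln(k+1))}$$

*villages and achieves $\mathbb E|\hat Y-Y|\le\epsilon$.*

*More generally, suppose that the reported demands satisfy Assumption 3.1. Suppose that, at the true equilibrium rates, they allow payments within total $\ell_1$ distance $\eta m$ of the true ones. Then the expected error is at most $\epsilon+5\eta$.*

*Proof.* Each repetition visits at most $2(2kq)^N$ villages, which gives the count.

Take the true equilibrium, give each desk the rate of its MFI, and keep all payments. This is a state of the split market with the same outcome $Y$. A desk that is a whole MFI has no imbalance.

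For any other desk, $P_c$ is a sum of numbers in $[0,1]$ sampled without replacement. Its mean is $R_c$ and its variance is at most $R_c$. There are at most $km/q$ such desks, and $\sum_cR_c\le m$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,\Gamma\le\sum_c\sqrt{R_c}\le m\sqrt{k/q},$$

where the sum runs over those desks. Switching to the reported demands and their payments adds at most $\eta m$ to $\Gamma$.

We have $|\hat y_c-T_ch(r_c)|\le|f_c-R_c|$. Theorem 4.3 then gives

$$\mathbb E\Bigl|\frac1m\sum_c\hat y_c-Y\Bigr|\le\epsilon_N+5\sqrt{k/q}+5\eta\le\frac{2\epsilon}3+5\eta.$$

Given the split, the recorded numbers are independent with mean $\frac1m\sum_c\hat y_c$. Each is at most $k$ in absolute value, because $|\hat y_c|\le f_c\le|V_c|$. Their average therefore has standard deviation at most $\epsilon/3$. □

Applying the theorem before and after an intervention estimates its effect to within $2\epsilon$. The exponential dependence on $1/\epsilon$ cannot be removed in general.

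**Proposition 4.5.** *Let $\epsilon$ be small enough and $\log^4m\le k\le m^\epsilon$. For $h(r)=\min(r,1)$, every survey with expected error at most $\epsilon/3$ in all markets must visit $k^{\Omega(1/\epsilon)}$ villages, even if villages are identical perfect-substitutes borrowers.*

*Proof.* In this range, estimating the maximum matching size of an $m$-vertex bipartite graph of maximum degree $k$ to within $\epsilon m$, with probability $0.51$, takes $k^{\Omega(1/\epsilon)}$ adjacency-list queries [4, Theorem 2].

Given such a graph, take its bipartite double cover as the network. This doubles the matching size. Give every MFI supply 1, and let every non-isolated village pay one unit to its cheapest MFIs. This linear Fisher market has an equilibrium [10].

Scaling the payments to MFI $i$ by $\min(1,1/r_i)$ gives a fractional matching of size $mY$. The MFIs with $r_i\ge1$, together with the villages that pay the other MFIs, form a vertex cover of the same size. So $mY$ is the maximum matching size of the network. A visit costs $O(k^2)$ queries, and Markov's inequality finishes the proof. □

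## 5 The Limits of Experiments

Now let the network $G$ be known, with every $B_j$ nonempty. Each agent has an unknown *control* version and an unknown *treated* version of its supply or demand, and all demands satisfy Assumption 3.1. An *economy* specifies these versions, together with an equilibrium for every assignment $\mathbf z$ of agents to treatment.

In one *round*, the experimenter chooses $\mathbf z$ and observes all supplies, rates, and payments. The goal is to estimate $\tau=Y(\mathbf 1)-Y(\mathbf 0)$. The *minimax error* is the smallest worst-case value of $\mathbb E|\hat\tau-\tau|$ over all randomized designs and all estimators. We take $h(r)=r$, although the upper bounds hold for every $h$.

Both lower bounds use the following construction. Delete a set $X$ of villages and declare some components of $G-X$ *active*. Villages outside the active components borrow nothing, and MFIs outside them have supply 0 and rate 1. An MFI in an active component $C$ has supply

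$$T_i=\sum_{j\in C\cap V_i}\frac1{|B_j|}.$$

Treating an MFI has no effect. For a set $A$ of MFIs in $C$, let $a(A)$ count the villages of $C$ whose branches all lie in $A$. Let $\partial(A)$ count the villages of $C$ with branches both inside and outside $A$. Writing $T(A)$ for the total supply of $A$, we have

$$T(A)\ge a(A)+\partial(A)/k,\qquad T(C)=|C|. \tag{6}$$

### 5.1 Adaptive Pilots

A *pilot of size $M$* may run any finite number of adaptively chosen rounds, but treats at most $M$ distinct villages in all. Let $\mathrm{Err}_M(G)$ be its minimax error.

Let $\kappa(s)$ be the smallest fraction of villages whose deletion leaves only components of size less than $s$. In particular, $\kappa(1)=1$. Put

$$\Psi_M=\max_{1\le s\le M}\kappa(s)\sqrt{s/M}.$$

**Lemma 5.1.** *(Multilevel Pilot) Let $[m]=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_L$, where the components of $G-Z_l$ have size less than $s_l$. If positive integers $n_l$ satisfy $\sum_{l=1}^Ln_ls_l\le M$, then*

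$$\mathrm{Err}_M\le\frac{2k}m\Bigl(|Z_L|+\Bigl(\sum_{l=1}^L\frac{|Z_{l-1}|^2}{n_l}\Bigr)^{1/2}\Bigr).$$

*Proof.* A round that treats nobody reveals $Y(\mathbf 0)$. For a component $C$ of $G-Z_l$, let $y(C)$ be the value of $\sum_{i\in C}T_ih(r_i)$ when exactly $C$ is treated. Put $y(C)=0$ if $|C|=0$.

For any set $C$ of agents, let $b_l(C)$ count the branches between $Z_l$ and the MFIs of $C$. Under any assignment that treats all of a component $C$ of $G-Z_l$,

$$\Bigl|\sum_{i\in C}T_ih(r_i)-y(C)\Bigr|\le2b_l(C). \tag{7}$$

This is Property 3.3 if $|C|>0$, and it follows from $R_i\le|V_i|$ otherwise.

Let $y_l$ be the sum of $y(C)$ over the components of $G-Z_l$. Then $y_0=0$, and (7) gives $|mY(\mathbf 1)-y_L|\le2k|Z_L|$.

For a component $C$ of $G-Z_l$, let $\Delta(C)$ be $y(C)$ minus the sum of $y$ over the components of $G-Z_{l-1}$ inside $C$. It can be measured by treating only agents of $C$. By (7), $|\Delta(C)|\le2b_{l-1}(C)$.

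Draw $n_l$ components independently, with probability proportional to $b_{l-1}(C)$. For each draw, divide $\Delta(C)$ by its probability. This gives unbiased estimates of $y_l-y_{l-1}$, each bounded by $2k|Z_{l-1}|$. Average within each level and add the levels. □

For the lower bound, let $0<\phi\le1$. Call $C$ *$\phi$-expanding* if $\partial(A)\ge\phi\,a(A)$ whenever $a(A)\le\min(|C|/2,2M)$.

Put $\delta=\phi/k$ and $\bar r=(1+\delta/2)/2$. In an active component, village $j$ pays $(1+\delta z_j)/2$ to its cheapest MFIs. If the component is *capped*, its villages also have the reservation rate $\bar r$. They pay nothing when the cheapest rate exceeds $\bar r$, and any part of their budget when it equals $\bar r$. Both kinds of village satisfy Property 3.1.

An uncapped component is a linear Fisher market, so we may fix an equilibrium for each assignment [10]. For the capped version, keep the same loans and replace each rate by $\min(r_i,\bar r)$. This is again an equilibrium.

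If nobody is treated, all rates are $1/2$. If everybody is treated, the uncapped rates are $(1+\delta)/2$. Hence **capping $C$ lowers $\tau$ by $\delta|C|/(4m)$**.

**Lemma 5.2.** *(Hidden Cap) If $C$ is $\phi$-expanding and at most $\min(|C|/4,M)$ of its villages are treated, then its capped and uncapped equilibria coincide.*

*Proof.* In the uncapped equilibrium, let $A$ be the set of MFIs of $C$ with the highest rate. Write $a=a(A)$ and $\partial=\partial(A)$. Only the $a$ villages inside $A$ pay these MFIs. If $t$ of them are treated, the highest rate is $(a+\delta t)/(2T(A))$.

Suppose that this exceeds $\bar r$. Then (6) gives $t>a/2+\partial/\phi$. Since $t\le a$, we have $\partial<\phi a$. Expansion now forces $a>\min(|C|/2,2M)$, so $t>\min(|C|/4,M)$, a contradiction. □

**Theorem 5.3.** *For every network $G$ and every $M\ge2$,*

$$\frac{\kappa(4M)^2}{32k}\le\mathrm{Err}_M\le\min_{1\le s\le M}2k\Bigl(\kappa(s)+\sqrt{2s/M}\Bigr). \tag{8}$$

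*Moreover, for an absolute constant $c_0>0$,*

$$\frac{c_0\,\Psi_M}{k\log_2^2M}-\frac Mm\le\mathrm{Err}_M\le20k\,\Psi_M\log_2M. \tag{9}$$

*Proof. Upper bounds.* For (8), apply Lemma 5.1 with $L=1$ and $n_1=\lfloor M/s\rfloor$.

For (9), let $L$ be the largest integer with $L2^L\le M$. Let $X_l$ attain $\kappa(2^l)$. For $1\le l\le L$, put

$$Z_l=X_l\cup\dots\cup X_L,\qquad s_l=2^l,\qquad n_l=\lfloor M/(L2^l)\rfloor.$$

A geometric sum gives $|Z_l|/m\le4\Psi_M\sqrt{M/2^l}$, and this also holds for $l=0$. Therefore $|Z_{l-1}|^2/n_l\le64Lm^2\Psi_M^2$. The maximality of $L$ gives $|Z_L|/m\le2L\Psi_M$. Lemma 5.1 now yields $\mathrm{Err}_M\le20kL\Psi_M$.

*Finding expanding components.* Fix $s$, and call a component *large* if its size is at least $s$. A *$\phi$-phase* repeats the following step while some large component $C$ is not $\phi$-expanding. Choose a violating set $A$, delete its $\partial(A)$ boundary villages, and charge $\phi$ to each of its $a(A)$ inner villages.

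Each step deletes at least one village, and the charges cover the deletions. A charged village ends up in a component of size at most $\min(|C|/2,2M)$. It is therefore charged at most $\Lambda=\log_2(4M)$ times, and at most once if $s=4M$.

*Lower bound in (8).* Take $s=4M$ and $\kappa=\kappa(s)>0$, and run one phase with $\phi=\kappa/2$. It deletes at most $\kappa m/2$ villages. By the definition of $\kappa$, the large components that remain contain at least $\kappa m/2$ villages. Activate them.

By Lemma 5.2, no pilot distinguishes the economy in which they are all capped from the one in which none is. The two values of $\tau$ differ by at least $\kappa^2/(16k)$.

*Lower bound in (9).* Let $s$ attain $\Psi_M$, and put $\kappa=\kappa(s)$. Then $\kappa\ge\Psi_M\ge M^{-1/2}$. Choose $J=O(\log M)$ with $2^{-J}\le\kappa/(2\Lambda)$. Run phases with $\phi=2^{-J},2^{-J+1},\dots,1$ in turn. Let $S_\phi$ count the villages in large components after phase $\phi$.

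The first phase deletes at most $\kappa m/2$ villages, and phase $2\phi$ deletes at most $2\phi\Lambda S_\phi$. Deleting the last $S_1$ villages leaves no large component. Hence $\kappa m/2\le2\Lambda\sum_\phi\phi S_\phi$, and some phase has

$$\phi S_\phi\ge\frac{\kappa m}{4\Lambda(J+1)}. \tag{10}$$

Stop after that phase and activate the large components.

Put $w=\lfloor4M/s\rfloor$ and $\gamma=1/(6\sqrt w)$. Choose a uniformly random sign. Then cap the components independently with probability $\frac12\pm\gamma$, according to that sign.

Tell the experimenter whether $C$ is capped as soon as more than $\min(|C|/4,M)$ of its villages have been treated. By Lemma 5.2, the observations reveal nothing more. The revealed components contain fewer than $4M$ villages in all, so there are at most $w$ of them.

The transcript is thus a function of the experimenter's coins and of $w$ independent bits. Each bit has Kullback–Leibler divergence at most $16\gamma^2$ between the two signs. By Pinsker's inequality, the two laws of the transcript are within total variation distance $\gamma\sqrt{8w}<1/2$.

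Given the transcript and the sign, the unrevealed bits keep their prior law. So the conditional means of $\tau$ under the two signs differ by at least $\delta\gamma(S_\phi-4M)/(2m)$. By Jensen's inequality, replacing $\tau$ by its conditional mean does not increase the expected error. The two-point bound then gives

$$\mathrm{Err}_M\ge\frac{\delta\gamma(S_\phi-4M)}{8m}\ge\frac{\phi S_\phi}{96km}\sqrt{\frac sM}-\frac Mm.$$

Now apply (10). □

A family of networks with a common bound $k$ is *hyperfinite* if, for every $\epsilon>0$, some $s$ gives $\kappa(s)\le\epsilon$ throughout the family. This adapts Elek's notion [11] to the deletion of villages. By (8), **pilots of bounded size reach every accuracy on a family if and only if it is hyperfinite.**

### 5.2 A Single Randomized Experiment

Now allow any number of agents to be treated, but only one round of observation, with no separate baseline. Let $\mathrm{Err}^{\rm one}(G)$ be the minimax error. Define

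$$H(X)=\Bigl(\sum_C|C|^2\Bigr)^{1/2},\qquad \Phi=\min_X\frac{|X|+H(X)}m,$$

where $C$ ranges over the components of $G-X$. Note that $0<\Phi\le1$.

**Theorem 5.4.** *For every network,*

$$\frac{\Phi}{256\,k\,\lceil\log_2(2/\Phi)\rceil}\le\mathrm{Err}^{\rm one}\le8\Phi.$$

*The upper bound is attained by cluster randomization. The lower bound already holds in the $\lambda=0$ model of [14], if zero endowments and supplies are allowed.*

*Proof. Upper bound.* Let $X$ attain $\Phi$. Treat each component $C$ of $G-X$ according to an independent fair sign $\sigma_C$, and put

$$\hat\tau=\frac2m\sum_C\sigma_C\sum_{i\in C}T_ih(r_i).$$

Let $y_C^1$ and $y_C^0$ be the values of the inner sum under $\mathbf 1$ and $\mathbf 0$. Apply Property 3.3 to the union of the treated components and to the union of the others. It shows that $\hat\tau$ is within $6|X|/m$ of

$$\tau+\frac1m\sum_C\sigma_C(y_C^1+y_C^0).$$

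Each of $|y_C^1|$ and $|y_C^0|$ is at most $|C|$ plus the corresponding payments from $X$ to $C$. So the random sum has standard deviation at most $2(H(X)+|X|)/m$.

*Lower bound.* For $0<\nu\le1$, let $X_\nu$ minimize $|X|+\nu H(X)$. Write $g(\nu)$ for the minimum and $H=H(X_\nu)$. We claim that

$$\mathrm{Err}^{\rm one}\ge\frac{\nu H}{128km}. \tag{11}$$

Assume $H>0$, and activate every component of $G-X_\nu$ of positive size. Take a set $A$ of MFIs in a component $C$, and write $a=a(A)$. Deleting its boundary villages lowers $H^2$ by at least $2a(|C|-a)$. By the optimality of $X_\nu$,

$$\partial(A)\ge\nu a(|C|-a)/H.$$

Put $\delta_C=\nu|C|/(kH)$, so that $\sum_C\delta_C^2\le1$. By (6),

$$T(A)\ge a+\delta_C\,a(1-a/|C|). \tag{12}$$

Choose $d\in\{1/32,1/16\}$. Draw independent numbers $u_C$ from the density $\psi(u)=8\cos^2(4\pi(u-1/4))$ on $[1/8,3/8]$. Give each village $j\in C$ the parameters

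$$d_j=d(1+\delta_Cz_j),\qquad e_j=1+u_C-d.$$

Let $\bar z_C$ be the treated fraction of the villages of $C$. At the common rate

$$r_C=u_C+d\,\delta_C\bar z_C,$$

village $j$ demands a total loan of $(1+\delta_Cz_j)/(1+\delta_C\bar z_C)$. These demands sum to $|C|$, and all payments are below 1.

If $t\le a$ of the villages inside $A$ are treated, then the total demand of the villages inside $A$ is at most

$$\frac{a+\delta_Ct}{1+\delta_Ct/|C|}\le a+\delta_C\,a(1-a/|C|)\le T(A),$$

by (12). The max-flow min-cut theorem therefore gives loans that clear every MFI. They can be chosen to depend only on $\mathbf z$. So the observations carry no information beyond $\mathbf z$ and the rates $r_C$.

For fixed $\mathbf z$, changing $d$ shifts the vector of rates by Euclidean distance at most $1/32$. Since $\int((\sqrt\psi)')^2=16\pi^2$, the Hellinger bound for product measures gives total variation distance at most $4\pi/32<1/2$. The same bound then holds for a random $\mathbf z$. On the other hand, $\tau=d\nu H/(km)$. The two-point bound proves (11).

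Finally, $g(\nu)\le\nu m$ and $g(2\nu)\le g(\nu)+\nu H(X_\nu)$. Applying (11) at $\nu=2^{-1},\dots,2^{-l}$ gives

$$\Phi=g(1)/m\le2^{-l}+128\,k\,l\,\mathrm{Err}^{\rm one}.$$

Take $l=\lceil\log_2(2/\Phi)\rceil$. □

## 6 Policy Implications

*Well-connected economies.* Place MFIs at the vertices of a cubic expander and villages on its edges. Then $\kappa(s)$ is bounded below by a constant for $s\le m/4$. By (8), every pilot that treats at most $m/16$ villages has constant worst-case error. A survey of $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$ villages achieves error $\epsilon$, whatever the value of $m$.

*Geographic economies.* On a square grid, $\kappa(s)=O(s^{-1/2})$ and $\Phi$ is of order $m^{-1/4}$. A single experiment on the entire economy therefore has minimax error $m^{-1/4}$, up to a logarithm. A multi-round pilot of $M$ villages achieves $O(\log M/\sqrt M)$.

*Comparing interventions.* The choice of villages in Algorithm 1 depends only on the network and on random coins. Let $B_j$ include the branches that might be opened. Then the same visits can evaluate subsidies, closures, and new branches, provided that they elicit the demands under each policy.

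*Fitting a model.* The second part of Theorem 4.4 supports the structural approach of [14] even when the fitted model is imperfect. If the fitted demands satisfy Assumption 3.1 and predict payments at the new equilibrium rates to within $\eta$ per village, the prediction loses at most $5\eta$. The network does not amplify the error.

*What remains.* Our guarantees concern averages and say nothing about an individual small MFI. The constants are far too large for a field study. The local rule exists by compactness, and we have no efficient construction of it. Finally, the exponent in the survey size lies between order $1/\epsilon$ and order $1/\epsilon^2$, up to logarithms, and we do not know which is correct.
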